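\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\title{Sharp Root-Exponential Rates for Frozen-Volatility Martingales and Triangular-Reference Schrödinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A triangular-reference Schrödinger bridge generates a time series by freezing the covariance between update times and adding the drift that restores the law of the data. When the data form a martingale, this drift is an artefact of freezing. We determine how small it can be made with \(n\) covariance updates per observation interval. Every continuous square-integrable martingale is a limit, together with its quadratic variation, of frozen processes that agree with it at all observation dates and whose drift energy, relative to the variance, is at most
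\[
\exp\bigl(-\gamma_*\sqrt n+O(n^{2/5})\bigr),\qquad \gamma_*=\sqrt{\tfrac12-\log\tfrac32}.
\]
The bound needs no regularity or ellipticity, does not depend on the dimension or the number of dates, and is achieved with covariances of rank one. The constant \(\gamma_*\) is optimal, already on the line. In fixed dimension we also find the optimal exponent under a moment of order \(q\). It increases strictly up to \(q=4\) and then stays at \(1/\sqrt8\), which is also the exact exponent of every nonconstant finitely supported martingale. For data of finite entropy, the upper bounds are attained by entropy projections.
\end{abstract}

\section{Introduction}

Synthetic price paths are used to train and test trading and hedging rules, and three things are asked of them. They should have the law of the data at the observation dates. They should carry the right volatility between those dates. And they should contain no drift that the data do not have, because an optimised rule would learn to exploit it.

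The Schrödinger bridge for time series (SBTS) of \cite{HHP} secures the first property by adding a drift to a Brownian reference, and in general loses the other two. For the related method of bridge matching, \cite{PGJ} computes the spurious drift caused by a wrong noise level. A formal expansion there indicates that such a drift survives even when a state-dependent volatility is frozen at its true value. Bass martingales \cite{BBHK} and the Schrödinger--Bass bridge \cite{SBBTS} let the volatility vary continuously, at the price of a different variational problem. The triangular references of Bocchi \cite{Bocchi} (TR-SBTS) stay within entropy projection. Latent levels produce a covariance, possibly degenerate, which is frozen until the next update, and an \(h\)-transform supplies the missing drift. That paper also proposes refining the volatility grid while the observation grid stays fixed, and gives a qualitative stability result for conditionally Gaussian references. The estimation of the drift for a given reference is studied in \cite{MP,SSS}.

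This leaves open the question on which the frozen approach rests: can frozen references carry an arbitrary volatility structure, and how much drift must remain after \(n\) updates per interval? The known estimates concern the discretisation of a given model, and they are polynomial. For smooth uniformly elliptic coefficients, the marginals of the Euler scheme have Wasserstein error of order \(1/n\), up to a logarithm \cite{AJK}. Without ellipticity the order can be \(n^{-1/2}\) \cite[Section~1.4]{FL}. The order \(n^{-1/2}\) is also the barrier for the discrete hedging of a given payoff \cite{Geiss,Fukasawa}. We know of no earlier bound that holds uniformly over all laws.

We show that the optimal rate is root-exponential, and we find its constant. Write \(\En(X)\) for the drift energy of a process whose covariance is updated \(n\) times per interval. Our main theorem gives
\[
\sup_{\mu}\ \inf_{X}\ \frac{\En(X)}{\E|X_T-X_0|^2}
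=\exp\bigl(-\gamma_*\sqrt n+O(n^{2/5})\bigr),
\qquad \gamma_*=\sqrt{\tfrac12-\log\tfrac32}=0.3074\ldots
\]
Here \(\mu\) runs over the square-integrable martingale laws on the observation grid, and \(X\) over the frozen processes whose grid law is exactly \(\mu\). The implied constant is absolute. A relative energy \(\varepsilon\) therefore costs \((1+o(1))\gamma_*^{-2}\log^2(1/\varepsilon)\) updates in the worst case, in every dimension and over every horizon. The upper bound uses one scalar Brownian motion. The lower bound allows covariances of any rank and any hierarchy of latent levels.

This rate is compatible with the correct volatility. If the data are sampled from a continuous martingale \(S\), the frozen processes that achieve it can be made to converge to \(S\) together with their quadratic variation. We also determine the optimal exponent in fixed dimension under each moment condition, and find a transition at the fourth moment. As a consequence, every centred law of finite variance is root-exponentially close to the terminal law of an \(n\)-step driftless Euler scheme.

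The square root has a simple origin. A martingale at distance \(x\) from the boundary of its range can take a Gaussian step of size \(\eta x\), at the cost of an overshoot of order \(e^{-1/(2\eta^2)}\). In return, \(n\) such steps reduce \(\E\sqrt x\) by about \(e^{-n\eta^2/8}\). For the sharp constant, \(\eta\) must depend on the position and on the number of remaining steps. This leads to a first-order Hamilton--Jacobi equation, whose Legendre transform is explicit and drives both bounds.

Several ingredients are borrowed. Steps proportional to the distance to the boundary, analysed through a square-root potential, are those of the polarising walks of \cite{CHHL}; Gaussian walks to the boundary of a cube appear in \cite{LM}. The dimension is removed by Maurey's sampling argument \cite{Pisier}. We follow a given path by the linear tilts of stochastic localisation \cite{Eldan,CE}, whose continuous-time version was used for martingale embeddings in \cite{EMZ}. The new elements are the rank-one walk on the simplex, its optimal step profile, and the matching lower bound.

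Section~\ref{sec:setting} introduces the one-step problem and the rate profile. Section~\ref{sec:walk} solves the one-step problem, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:entropy} realises the construction as an entropy projection and bounds the relative entropy itself. The proof of the lower bounds is in Appendix~\ref{app}.

\section{Frozen processes and the one-step problem}
\label{sec:setting}

We first reduce the drift of a frozen process to a static approximation error, and then define the function that governs this error. Throughout, \(C\) is an absolute constant that may change from line to line, and
\[
\Lambda_n:=\exp(Cn^{2/5}).
\]
Thus \(\Lambda_n\) absorbs fixed powers of \(n\) and of itself. The letter \(\xi\) always denotes a standard Gaussian variable.

\subsection{Drift energy and frozen sums}

Fix \(0=t_0<\dots<t_N=T\). Set \(\Delta_i:=t_{i+1}-t_i\) and \(\Delta X_{i+1}:=X_{t_{i+1}}-X_{t_i}\). An \(\R^d\)-valued Itô process
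\[
dX_t=b_t\,dt+\sigma_t\,dW_t
\]
is \emph{\(n\)-frozen} if each \((t_i,t_{i+1}]\) is divided into at most \(n\) deterministic intervals, called \emph{pieces}, on each of which \(\sigma\) is constant and measurable at the left endpoint. The filtration and the finite dimension of \(W\) are arbitrary. The \emph{drift energy} is
\[
\En(X):=\sum_{i=0}^{N-1}\Delta_i\,\E\int_{t_i}^{t_{i+1}}|b_t|^2\,dt .
\]
By Girsanov's theorem, every entropy projection of a driftless \(n\)-frozen reference is \(n\)-frozen. The bridges implemented in \cite{Bocchi} have \(n=1\).

The target \(\mu\) is the law of a square-integrable martingale \((S_{t_0},\dots,S_{t_N})\). For \(2\le q\le\infty\) we put
\[
V_q(\mu):=\sum_{i=0}^{N-1}\|\Delta S_{i+1}\|_{L^q}^2,
\qquad\text{so that}\qquad V_2(\mu)=\E|S_T-S_0|^2 .
\]
A general square-integrable time series reduces to this case by its Doob decomposition. In that case \(\En\) measures the drift in excess of the conditional mean of the data.

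A \emph{frozen sum} of length \(n\) is a square-integrable vector
\[
M=\sum_{j=1}^n\sigma_j\xi_j,
\]
where each \(\sigma_j\) is a random matrix and the Gaussian vector \(\xi_j\) is independent of \((\sigma_1,\xi_1,\dots,\xi_{j-1},\sigma_j)\). We call \((\sigma_j,\xi_j)_j\) its \emph{array}. Every term is square-integrable, because successive conditioning gives \(\E|M|^2=\sum_j\E|\sigma_j\xi_j|^2\) in \([0,\infty]\). The sum has \emph{rank one} if the \(\xi_j\) are scalar. For a centred law \(\nu\) of finite variance, let
\[
e_n(\nu):=\inf_M W_2\bigl(\nu,\Law(M)\bigr)^2 ,
\]
and let \(e_n^1(\nu)\ge e_n(\nu)\) be the infimum over sums of rank one. We write \(\|\nu\|_q\) for the \(L^q\) norm of a vector with law \(\nu\).

Both errors are nonincreasing in \(n\), and their square roots are \(1\)-Lipschitz for \(W_2\). They are convex under finite mixtures, since the component can be drawn before the first step. If \(X\) is \(n\)-frozen with grid law \(\mu\) and finite energy, then \(\Delta X_{i+1}-\int_{t_i}^{t_{i+1}}b_t\,dt\) is a frozen sum. The Cauchy--Schwarz inequality therefore gives
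\begin{equation}\label{eq:reduction}
\En(X)\ge\sum_{i=0}^{N-1}e_n\bigl(\Law(\Delta S_{i+1})\bigr).
\end{equation}

\begin{remark}[Feedback is necessary]
Suppose that the whole covariance path on a coarse interval is drawn at its left endpoint, as in \cite[Section~3.5]{Bocchi}. Then \(M\) is conditionally Gaussian, hence symmetric. In dimension one, every coupling with a target \(Z\) satisfies
\[
\E(Z-M)^2\ge\|Z_+-M_+\|_2^2+\|Z_--M_-\|_2^2\ge\tfrac12\bigl(\|Z_+\|_2-\|Z_-\|_2\bigr)^2 .
\]
For a centred Bernoulli variable with small parameter, this is almost half the variance, whatever \(n\) is. The gain below comes from letting each covariance react to the noise of the preceding pieces.
\end{remark}

\subsection{The rate profile}

For \(\frac12\le\theta\le1\) define
\[
F(\theta):=\frac1{18}+\int_{1/2}^{\theta}\frac{t(1-t)}{(2-t)^3}\,dt
=\log\frac{4-2\theta}{3}+\frac3{2-\theta}-\frac1{(2-\theta)^2}-\frac32,
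\]
and set
\[
\gamma(\theta):=(2-\theta)\sqrt{F(\theta)}\quad(\tfrac12\le\theta\le1),
\qquad
\gamma(\theta):=1/\sqrt8\quad(\theta\le\tfrac12).
\]
In particular \(\gamma(1)=\gamma_*\). We also put \(s:=-\gamma'\) and \(w(\theta):=\gamma(\theta)-(2-\theta)s(\theta)\).

\begin{lemma}[Properties of the profile]\label{lem:profile}
The function \(\gamma\) is \(C^1\), concave and nonincreasing on \((-\infty,1]\). On \([\frac12,1]\), the function \(s\) increases strictly from \(0\) to \(\gamma_*\). The function \(w\) is nonincreasing, takes values in \([0,1/\sqrt8]\), and satisfies
\begin{equation}\label{eq:HJ}
2\gamma(\theta)w(\theta)=\theta(1-\theta)\quad(\theta\ge\tfrac12),
\qquad
2\gamma(\theta)w(\theta)=\tfrac14\quad(\theta\le\tfrac12).
\end{equation}
In particular \(w(\theta)\ge(1-\theta)/2\) on \([\frac12,1]\).
\end{lemma}

\begin{proof}
On \([\frac12,1]\) let \(G:=(2-\theta)F'/2=\theta(1-\theta)/(2(2-\theta)^2)\) and \(D:=F-G\). Then \(s=D/\sqrt F\) and \(w=(2-\theta)G/\sqrt F\), which gives \eqref{eq:HJ} and \(s(1)=\gamma_*\).

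We have \(D(\frac12)=0\), and \(D'=(2\theta-1)/(2(2-\theta)^2)\) is nonnegative and increasing. Hence \(0\le D\le D'/2\) and \(F'\le2G\le2F\). It follows that
\[
2F^{3/2}s'=2D'F-DF'\ge D'F>0\qquad(\theta>\tfrac12).
\]
Finally, \(s(\frac12)=0\) and \(w'=-(2-\theta)s'\).
\end{proof}

\section{Rank-one frozen dynamics on the simplex}
\label{sec:walk}

This section solves the one-step problem. Subsection~\ref{ss:coordinate} chooses the step size for a single weight. Subsection~\ref{ss:simplex} moves all the weights of a probability vector with one Gaussian variable per step, and Subsection~\ref{ss:static} transfers the result to arbitrary laws.

\subsection{A single coordinate}
\label{ss:coordinate}

Let \(\chi(z):=\max(-1,\min(z,1))\). For \(\eta>0\),
\begin{equation}\label{eq:clip}
\E\bigl(\eta\xi-\chi(\eta\xi)\bigr)^2\le\eta^2e^{-1/(2\eta^2)},
\qquad
\E\chi(\eta\xi)^2\ge\eta^2-3\eta^4 .
\end{equation}
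These follow from \(\E(|\xi|-z)_+^2\le e^{-z^2/2}\) for \(z\ge0\), and from \(\chi(z)^2\ge z^2-z^4\).

Fix \(n\), and set \(\delta:=\frac12n^{-1/8}\) and \(I:=[\frac12,1-\delta]\). The index \(k\) counts the remaining steps. For \(x\ge0\) define
\[
\varphi_k(x):=\min_{\theta\in I}\,x^\theta e^{-\sqrt k\,\gamma(\theta)}.
\]
For \(k\ge1\) and \(x\in[0,1]\), let \(\theta_k(x)\) be the largest \(\theta\in I\) with \(\sqrt k\,s(\theta)\le\log(1/x)\). By Lemma~\ref{lem:profile}, it attains the minimum. The relative step size is
\[
\eta_k(x):=\bigl(2\sqrt k\,w(\theta_k(x))\bigr)^{-1/2}.
\]
It is nonincreasing in \(x\), constant on \([0,e^{-\sqrt k}]\), and satisfies \(\eta_k^2\le1/(\delta\sqrt k)\).

\begin{lemma}[Overshoot and contraction]\label{lem:coordinate}
For \(k\ge1\), \(x\in[0,1]\) and \(\eta=\eta_k(x)\),
\begin{align}
x^2\,\E\bigl(\eta\xi-\chi(\eta\xi)\bigr)^2&\le\delta^{-1}\varphi_k(x),\label{eq:overshoot}\\
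\E\,\varphi_{k-1}\bigl(x(1+\chi(\eta\xi))\bigr)&\le e^{1/(k\delta^2)}\varphi_k(x).\label{eq:contraction}
\end{align}
\end{lemma}

\begin{proof}
Evaluate \(\gamma,s,w\) at \(\theta=\theta_k(x)\). Then
\[
x^2e^{-1/(2\eta^2)}=x^2e^{-\sqrt k\,w}=\varphi_k(x)\bigl(xe^{\sqrt k\,s}\bigr)^{2-\theta}\le\varphi_k(x),
\]
so \eqref{eq:overshoot} follows from \eqref{eq:clip}.

The binomial coefficients \(\binom{\theta}{2j}\), \(j\ge1\), are negative. Hence
\[
\tfrac12\bigl((1+t)^\theta+(1-t)^\theta\bigr)\le1-\tfrac12\theta(1-\theta)t^2\qquad(|t|\le1).
\]
By symmetry of \(\xi\), \eqref{eq:clip} and \eqref{eq:HJ},
\[
\E\bigl(1+\chi(\eta\xi)\bigr)^\theta
\le\exp\Bigl(-\frac{\theta(1-\theta)\eta^2}{2}+\frac{3\eta^4}8\Bigr)
\le\exp\Bigl(-\frac{\gamma}{2\sqrt k}+\frac3{8k\delta^2}\Bigr).
\]
To obtain \eqref{eq:contraction}, bound \(\varphi_{k-1}\) using this same \(\theta\), and use \(\sqrt k-\sqrt{k-1}\le\frac1{2\sqrt k}+\frac1{2k}\).
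\end{proof}

\subsection{The alternating walk}
\label{ss:simplex}

\begin{proposition}[Frozen selection of a vertex]\label{prop:walk}
Let \(p^0\) be a probability vector in \(\R^K\). There exist a rank-one frozen sum \(\sum_{j\le n}v^j\xi_j\) in \(\R^K\) and a random index \(J\) with law \(p^0\) such that, with \(\mathbf e_J\) the \(J\)-th basis vector,
\[
c:=\mathbf e_J-p^0-\sum_{j\le n}v^j\xi_j
\]
satisfies, for all \(\theta\in I\) and \(l\le K\),
\[
\E|c|^2\le\Lambda_ne^{-\gamma(\theta)\sqrt n}\sum_{l'=1}^K(p^0_{l'})^\theta,
\qquad
\E c_l^2\le K\Lambda_ne^{-\gamma(\theta)\sqrt n}(p^0_l)^\theta .
\]
\end{proposition}

\begin{proof}
\emph{The step.} Start from \(p^0\), and let \(p\) be the current state when \(k\) steps remain. For this step, relabel the coordinates so that \(p_1\ge\dots\ge p_K\), breaking ties by a fixed rule. Put \(\eta^{(l)}:=\eta_k(p_l)\), which is nondecreasing in \(l\). Draw a fresh \(\xi\), and for \(l\ge2\) set
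\[
p_l':=p_l\bigl(1+(-1)^l\chi(\eta^{(l)}\xi)\bigr),
\qquad
v_l:=(-1)^l\eta^{(l)}p_l .
\]
Define \(p_1'\) and \(v_1\) by \(\sum_lp_l'=1\) and \(\sum_lv_l=0\).

Since \(|\sum_{l'\ge l}(-1)^{l'}p_{l'}|\le p_l\), summation by parts gives
\begin{equation}\label{eq:abel}
\Bigl|\sum_{l\ge2}(-1)^lp_lr_l\Bigr|\le\sum_{l\ge2}(r_l-r_{l-1})p_l
\qquad\text{whenever }0=r_1\le r_2\le\dots\le r_K .
\end{equation}
Taking \(r_l=|\chi(\eta^{(l)}\xi)|\le1\) for \(l\ge2\) shows that \(|p_1'-p_1|\le p_2\le p_1\). So \(p'\) is a probability vector. The increment \(p'-p\) is odd in \(\xi\), and the walk is therefore a martingale.

\emph{The error of one step.} Put \(\zeta:=p'-p-v\xi\), and now take \(r_l=(\eta^{(l)}|\xi|-1)_+\) for \(l\ge2\). Then \(|\zeta_l|=p_lr_l\) for \(l\ge2\), and \(|\zeta_1|\) is the left side of \eqref{eq:abel}.

A term on the right side vanishes unless \(p_l>e^{-\sqrt k}\), or \(l\) is the first index \(\ge2\) with \(p_l\le e^{-\sqrt k}\). Group the indices of the former kind by the value of \(\lfloor\log(1/p_l)\rfloor\), and let the latter index form its own group. There are at most \(\sqrt k+2\) groups, each made of consecutive indices. A group with last index \(l\) contributes at most \(e\,p_lr_l\). Hence
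\[
\zeta_1^2\le e^2(\sqrt k+2)\sum_{l\ge2}\zeta_l^2 .
\]
Define the potential
\[
\Phi_k(p):=\sum_l\varphi_k(p_l)-\max_l\varphi_k(p_l)=\sum_{l\ge2}\varphi_k(p_l).
\]
We have \(\Phi_{k-1}(p')\le\sum_{l\ge2}\varphi_{k-1}(p'_l)\), whichever coordinate of \(p'\) is the largest. Lemma~\ref{lem:coordinate} now yields, conditionally on the past,
\begin{equation}\label{eq:recursion}
\E|\zeta|^2\le Cn\,\Phi_k(p),
\qquad
\E\,\Phi_{k-1}(p')\le e^{1/(k\delta^2)}\Phi_k(p).
\end{equation}

\emph{Summation.} After \(n\) steps, draw \(J\) from the final state \(p\). Its unconditional law is \(p^0\). Since \(\varphi_0(x)\ge x\) on \([0,1]\), we have, conditionally on the walk,
\[
\E|\mathbf e_J-p|^2=1-|p|^2\le2\bigl(1-\max_lp_l\bigr)\le2\Phi_0(p).
\]
The vector \(c\) is the sum of \(\mathbf e_J-p\) and of the \(n\) errors \(\zeta\). These are martingale differences, so their second moments add. Moreover
\[
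\prod_{k\le n}e^{1/(k\delta^2)}\le\exp\bigl(4n^{1/4}(1+\log n)\bigr)\le\Lambda_n .
\]
Thus \(\E|c|^2\le\Lambda_n\Phi_n(p^0)\), which gives the first bound.

For the second bound, fix an original label \(l\). Use the potential \(K\varphi_k(p_l)\) until this coordinate is ranked first, and \(\Phi_k(p)\) from that moment on. At the switch \(\Phi_k(p)\le K\varphi_k(p_l)\), so switching only lowers the value. The modified potential therefore satisfies \eqref{eq:recursion} with \(\zeta_l^2\) in place of \(|\zeta|^2\). Its final value is at least \(p_l(1-p_l)/2\). The same summation gives \(\E c_l^2\le\Lambda_nK\varphi_n(p_l^0)\).
\end{proof}

\subsection{Approximation of an arbitrary law}
\label{ss:static}

\begin{theorem}[One-step upper bounds]\label{thm:upper}
For every centred law \(\nu\) of finite variance on \(\R^d\), every \(n\ge1\) and every \(q\in[2,\infty]\),
\[
e_n^1(\nu)\le\Lambda_ne^{-\gamma_*\sqrt n}\|\nu\|_2^2,
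\qquad
e_n^1(\nu)\le(d+1)^3\Lambda_ne^{-\gamma(2/q)\sqrt n}\|\nu\|_q^2 .
\]
\end{theorem}

\begin{proof}
Let \(K:=\lceil e^{\gamma_*\sqrt n}\rceil\) and run the walk from the uniform vector. Let \(x_1,\dots,x_K\) be i.i.d.\ with law \(\nu\), independent of the walk and of \(J\). Then \(x_J\) has law \(\nu\), and
\[
M:=\sum_{j\le n}\Bigl(\sum_lv^j_lx_l\Bigr)\xi_j
\]
is a rank-one frozen sum with \(x_J-M=\sum_l(c_l+1/K)x_l\). The \(x_l\) are centred and independent of \(c\), and \(\E c=0\). Proposition~\ref{prop:walk} with \(\theta=1-\delta\) therefore gives
\[
\E|x_J-M|^2=\|\nu\|_2^2\bigl(K^{-1}+\E|c|^2\bigr)
\le\|\nu\|_2^2\bigl(K^{-1}+\Lambda_nK^\delta e^{-\gamma_*\sqrt n}\bigr).
\]
Since \(K^\delta\le2e^{n^{3/8}}\le\Lambda_n\), the first bound follows.

For the second bound we may assume \(q\le4\), as \(\gamma\) is constant below \(\frac12\). Put \(\theta:=2/q\). If \(\theta>1-\delta\), then \(\gamma(\theta)\le\gamma_*+\delta\) and the first bound suffices. So let \(\theta\in I\).

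Suppose first that \(\nu=\sum_{l\le K}p^0_l\delta_{x_l}\) with \(K\le d+1\). Run the walk from \(p^0\) and define \(M\) as above. Now \(x_J-M=\sum_lc_lx_l\), so
\[
\E|x_J-M|^2\le K\sum_l|x_l|^2\,\E c_l^2
\le K^2\Lambda_ne^{-\gamma(\theta)\sqrt n}\sum_l\bigl(p_l^0|x_l|^q\bigr)^{2/q}.
\]
The last sum is at most \(K\|\nu\|_q^2\).

The centred laws on a given finite set form a polytope, cut out of the positive orthant by \(d+1\) equations. Its vertices have at most \(d+1\) atoms. Since \(e_n^1\) is convex and \(\nu\mapsto\|\nu\|_q^2\) is concave, the bound extends to all finitely supported centred laws. For a general \(\nu\), take conditional expectations along increasing finite partitions that generate the Borel sets. They converge in \(L^2\) and do not increase the \(L^q\) norm.
\end{proof}

The construction requires no fitted function. Each step uses one sort and one Gaussian variable. For a kernel estimate of the conditional law, the walk can start directly from the Nadaraya--Watson weights. The next theorem, proved in Appendix~\ref{app}, shows that no frozen construction has a better exponent.

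\begin{theorem}[One-step lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For every \(n\ge1\) and \(q\in[2,\infty]\) there is a centred Bernoulli law \(\nu\) with
\[
e_n(\nu)\ge\Lambda_n^{-1}e^{-\gamma(2/q)\sqrt n}\|\nu\|_q^2>0 .
\]
\item[(ii)] If \(\nu\ne\delta_0\) is centred and finitely supported in \(\R^d\), then \(e_n(\nu)\ge\Lambda_n^{-1}e^{-\sqrt{n/8}}\) for all sufficiently large \(n\).
\end{enumerate}
\end{theorem}

For the terminal law, the latent variables can be dispensed with.

\begin{corollary}[Optimal driftless Euler schemes]
For every centred \(\nu\) of finite variance on \(\R^d\) there are smooth compactly supported maps \(f_1,\dots,f_n:\R^d\to\R^d\) such that the scheme \(Z_0=0\), \(Z_j=Z_{j-1}+f_j(Z_{j-1})\xi_j\), satisfies
\[
W_2\bigl(\nu,\Law(Z_n)\bigr)^2\le\Lambda_ne^{-\gamma_*\sqrt n}\|\nu\|_2^2 .
\]
The constant \(\gamma_*\) cannot be increased.
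\end{corollary}

\begin{proof}
Let \(M_j\) be the partial sums of a rank-one frozen sum. We claim that \(\Law(M_j)\) is a \(W_2\)-limit of atomless laws of schemes with \(j+1\) steps. For \(j=0\), take a small nonzero first step.

Suppose that \(Z\) is atomless and close in law to \(M_j\). By gluing and rounding, there is a finitely valued \(\sigma\) such that \((Z,\sigma)\) is close in law to \((M_j,\sigma_{j+1})\). Cut \(\R^d\) into small cubes. Since \(Z\) is atomless, each cube \(Q\) splits into Borel sets \(Q_y\) with \(\PP(Z\in Q_y)=\PP(Z\in Q,\sigma=y)\). Set \(f:=y\) on \(Q_y\). Then \((Z,f(Z))\) is close in law to \((Z,\sigma)\), and this persists when \(f\) is approximated in \(L^2(\Law(Z))\) by a smooth compactly supported map. The law of \(Z+f(Z)\xi\) is atomless and close to that of \(M_{j+1}\). This proves the claim.

Apply it to Theorem~\ref{thm:upper} with length \(n-1\); the cases \(n=1\) and \(\nu=\delta_0\) are trivial. Optimality follows from Theorem~\ref{thm:lower}(i), because \(Z_n\) is a frozen sum.
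\end{proof}

\section{Pathwise approximation and main freezing theorem}
\label{sec:main}

We now pass from one increment to a whole path. A vanishing fraction of the pieces is spent on following the given martingale. The others close each interval by means of Theorem~\ref{thm:upper}.

\begin{theorem}[Main freezing theorem]\label{thm:main}
The following hold in every dimension and for every observation grid.
\begin{enumerate}
\item[(i)] \textnormal{\textsc{Exact interpolation.}} Let \((S_{t_i})_i\) be a square-integrable martingale with law \(\mu\). On an extension of the probability space there are \(n\)-frozen processes \(X^n\), \(n\ge1\), each driven by a scalar Brownian motion, such that \(X^n_{t_i}=S_{t_i}\) for all \(i\) and
\begin{align*}
\En(X^n)&\le\Lambda_ne^{-\gamma_*\sqrt n}\,V_2(\mu),\\
\En(X^n)&\le(d+1)^3\Lambda_ne^{-\gamma(2/q)\sqrt n}\,V_q(\mu)\qquad(2\le q\le\infty).
\end{align*}
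\item[(ii)] \textnormal{\textsc{Recovery of the volatility.}} If the \(S_{t_i}\) are the grid values of a continuous square-integrable martingale \(S\), the processes in (i) can be chosen so that
\[
\E\sup_{t\le T}|X^n_t-S_t|^2\to0,
\qquad
(X^n,\langle X^n\rangle)\to(S,\langle S\rangle)\quad\text{in law}.
\]
\item[(iii)] \textnormal{\textsc{Optimality.}} For every \(n\) and \(q\in[2,\infty]\) there is a martingale law \(\mu\), with bounded increments and bounded conditional densities, such that every \(n\)-frozen process with grid law \(\mu\) satisfies
\[
\En(X)\ge\Lambda_n^{-1}e^{-\gamma(2/q)\sqrt n}\,V_q(\mu).
\]
\item[(iv)] \textnormal{\textsc{Finitely supported targets.}} If \(\mu\) is a finitely supported martingale law with \(V_2(\mu)>0\), the infimum of \(\En\) over \(n\)-frozen processes with grid law \(\mu\) is \(\exp\bigl(-\sqrt{n/8}+O(n^{2/5})\bigr)\) as \(n\to\infty\).
\end{enumerate}
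\end{theorem}

\begin{proof}
For (i) and (ii) we may assume \(V_2(\mu)>0\). We may also assume that \(n\) exceeds an absolute threshold, because linear interpolation has energy \(V_2(\mu)\le V_q(\mu)\).

Divide each coarse interval into \(m\) equal \emph{stages}. For (i) take \(m=1\). For (ii) we allow also any \(m\ge2\) for which \(L:=\lfloor n^{3/4}/(md)\rfloor\ge1\). We reveal information about \(S\) gradually, and write \(\G\) for the \(\sigma\)-field generated by what has been revealed so far. The value \(S_{t_i}\) has been revealed by time \(t_i\). Every draw uses fresh independent randomness, and a draw made in a stage ending at time \(u\) involves \(S\) only through its path up to \(u\).

Fix \(i\) and put \(Z:=S_{t_{i+1}}\). By the martingale property, \(\E[Z\mid\G]=S_{t_i}\) at the start of the interval. At the end \(u\) of each of its first \(m-1\) stages,
\begin{equation}\label{eq:tower}
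\E[Z\mid\G]=\E[S_u\mid\G].
\end{equation}

\emph{Step 1: tracking.} Each of the first \(m-1\) stages consists of \(dL\) pieces, \(L\) for each coordinate. Put \(\eta^2:=1/(2\sqrt n)\). On a piece assigned to coordinate \(l\), in a stage ending at \(u\), let
\[
B:=\pi^{-1}\arctan S_u^{(l)},\qquad B^\circ:=B-\E[B\mid\G]\in[-1,1].
\]
Given \(S\) and the earlier draws, draw \(\xi\) with density \(z\mapsto1+B^\circ\chi(\eta z)\) relative to \(\mathcal N(0,1)\). Since \(\E[B^\circ\mid\G]=0\), the variable \(\xi\) is standard Gaussian and independent of \(\G\). For every integrable function \(Y\) of \(S\), Bayes' formula gives
\begin{equation}\label{eq:tilt}
\E[Y\mid\G,\xi]=\E[Y\mid\G]+\chi(\eta\xi)\,\E[YB^\circ\mid\G].
\end{equation}
The increment of \(X\) over the piece is defined to be \(\sigma\xi\), with \(\sigma:=\eta\,\E[ZB^\circ\mid\G]\).

By \eqref{eq:tilt} and \eqref{eq:clip}, this increment differs from that of \(\E[Z\mid\G]\) by a martingale difference with second moment at most \(e^{-\sqrt n}\|\Delta S_{i+1}\|_2^2\). At the end of every tracking piece we thus have
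\begin{equation}\label{eq:tracking}
\E\bigl|X-\E[Z\mid\G]\bigr|^2\le ne^{-\sqrt n}\|\Delta S_{i+1}\|_2^2 .
\end{equation}

\emph{Step 2: closing the interval.} The first half of the last stage consists of \(k:=n-1-\lfloor n^{3/4}\rfloor\) pieces. Let \(\varepsilon^2:=e^{-\sqrt n}V_2(\mu)/N\), and choose a finitely valued function \(\bar Z\) of \(Z\) with \(\|Z-\bar Z\|_2\le\varepsilon\). With \(\G\) taken at the start of this stage, let \(\nu\) and \(\bar\nu\) be the centred conditional laws of \(Z\) and \(\bar Z\) given \(\G\).

Fix a \(W_2\)-dense sequence among the laws of rank-one frozen sums of length \(k\). Select its first member within distance \(e^1_k(\bar\nu)^{1/2}+\varepsilon\) of \(\bar\nu\), and couple the two optimally. Optimal couplings can be chosen measurably in their marginals \cite[Corollary~5.22]{Villani}. Draw the sum \(M\) given \((\G,\bar Z)\) from this coupling, and then draw its array given \(M\). The terms \(\sigma_j\xi_j\) are the next \(k\) increments of \(X\). The triangle inequality gives
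\[
\bigl\|Z-\E[Z\mid\G]-M\bigr\|_2\le\bigl(\E\,e_k^1(\nu)\bigr)^{1/2}+3\varepsilon .
\]

The second half of the last stage is a single piece, of length \(\tau_i=\Delta_i/(2m)\). At its left endpoint we reveal \(Z\). We then join the current position to \(Z\) linearly, with zero covariance. Call this displacement \(D_i\).

On each of the other pieces, say of length \(\tau\), reveal \(\sigma\) at the left endpoint and \(\xi\) at the right endpoint. Let \(W\) have increment \(\sqrt\tau\,\xi\), filled in by an independent Brownian bridge, and use the diffusion coefficient \(\sigma/\sqrt\tau\). On the last piece let \(W\) be an independent Brownian motion. Each \(\xi\) is independent of everything revealed up to the start of its piece. Hence \(W\) is a Brownian motion in the filtration generated by itself and the revealed variables. The process \(X\) is \(n\)-frozen, and
\[
\En(X)=2m\sum_i\E|D_i|^2 .
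\]

We have \(m\le n\) and \(\sqrt k\ge\sqrt n-2n^{1/4}\). By Jensen's inequality, \(\E\|\nu\|_q^2\le4\|\Delta S_{i+1}\|_q^2\). Theorem~\ref{thm:upper} and \eqref{eq:tracking} now give the bounds in (i), uniformly in \(m\).

\emph{Step 3: convergence.} Fix \(m\) and let \(n\to\infty\). Put \(\beta:=\E\chi(\eta\xi)^2\). By \eqref{eq:tilt} with \(Y=B\) and Jensen's inequality, each piece assigned to \(B\) lowers \(v:=\E\Var(B\mid\G)\) by at least \(\beta v^2\). After \(L\) pieces, \(v\le1/(\beta L)\), and this tends to zero. Further information does not increase \(v\).

Each coordinate of \(S_u\) is an \(L^2\)-limit of Lipschitz functions of the corresponding \(B\). Hence, at the end of the stage, \(\E[S_u\mid\G]\to S_u\) in \(L^2\). Let \(M^n:=X^n-\int_0^\cdot b_t\,dt\). Then \(\sup_t|X^n_t-M^n_t|\le\sum_i|D_i|\to0\) in \(L^2\). With \eqref{eq:tower} and \eqref{eq:tracking}, this shows that \(M^n_u\to S_u\) in \(L^2\) at every stage endpoint.

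Let \(\alpha>0\). On each stage \([u,u']\), apply Doob's inequality to the submartingale \((|M^n_t-M^n_u|-\alpha)_+\). If \(\omega_m\) denotes the largest oscillation of \(S\) over a stage, we obtain
\[
\limsup_n\bigl\|\sup_t|X^n_t-S_t|\bigr\|_2
\le\|\omega_m\|_2+\alpha+2\Bigl(\E\sum_{[u,u']}\bigl(|S_{u'}-S_u|-\alpha\bigr)_+^2\Bigr)^{1/2}.
\]
As \(m\to\infty\), the first term vanishes by dominated convergence. The sum in the last term is eventually zero on each path. It is dominated by \(\sum|S_{u'}-S_u|^2\), which converges in \(L^1\) to \(\operatorname{tr}\langle S\rangle_T\) and is therefore uniformly integrable. So the last term vanishes too.

Since \(\alpha\) is arbitrary, a sequence \(m=m_n\) that grows slowly enough gives the first claim in (ii). The second follows because continuous local martingales that converge in law do so jointly with their quadratic variations \cite[Section~VI.6]{JS}.

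\emph{Step 4: lower bounds.} For (iii), let the first increment have the law of Theorem~\ref{thm:lower}(i), placed on a coordinate axis, and let the others vanish. Add to every increment an independent variable, uniform on a small centred cube. Both \(e_n\) and \(V_q\) converge as the cube shrinks, so \eqref{eq:reduction} gives (iii). For (iv), combine (i) at \(q=4\) with \eqref{eq:reduction} and Theorem~\ref{thm:lower}(ii).
\end{proof}

\section{Realisation by entropy projections}
\label{sec:entropy}

The lower bounds apply to every bridge with a frozen reference. We now show that the upper bounds are reached by such bridges, and then turn to the value of the entropy problem.

We use two known facts. First, suppose that \(H(P\mid R)<\infty\) and that \(dP/dR\) is a function of the constrained variables. Then \(P\) is the entropy projection of \(R\) under the constraint that fixes their law \cite[Theorem~1]{Bocchi}. Second, a law with finite entropy \(H\) relative to a Brownian motion of volatility \(\rho\) and fixed starting point has a drift with \(\E\int|b_t|^2dt=2\rho^2H\) \cite{Follmer,Leonard}.

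\begin{proposition}[Attainment by triangular-reference bridges]\label{prop:bridge}
Assume that \(\mu\) has finite entropy relative to the Brownian grid law with the same initial distribution. The processes of Theorem~\ref{thm:main}(i)--(ii) can be modified on the last piece of each interval, where the covariance becomes a multiple of the identity, so that the grid values, the energy bounds and the convergence are preserved, and the following holds.

There are finite-dimensional latent variables \(Y_1,\dots,Y_N\) such that the law of \((X^n,Y)\) is the entropy projection of a driftless \(n\)-frozen reference, under the constraint on the joint law of \((X_{t_0},\dots,X_{t_N},Y_1,\dots,Y_N)\).
\end{proposition}

\begin{proof}
Let \(Y_{i+1}\) list the pairs \((\sigma,\xi)\) used on \((t_i,t_{i+1}]\). Given \(\G\), a tracking draw has mutual information at most \(\log2\) with \(S\), since its density is at most \(2\). A closing draw has finite mutual information with \(S\), since given \(\G\) it depends on \(S\) only through \(\bar Z\). Further conditioning on functions of \(S\) does not increase these quantities. By the chain rule,
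\[
I\bigl(S_{t_{i+1}};Y_1,\dots,Y_{i+1}\mid S_{t_0},\dots,S_{t_i}\bigr)<\infty .
\]
Together with the assumption on \(\mu\), this shows that \(Z=S_{t_{i+1}}\) has a density \(g_i\) given the grid past and \(Y_1,\dots,Y_{i+1}\), and that \(\E\log g_i(Z)\) is finite.

On the last piece, do not reveal \(Z\) in advance, and add to the straight line an independent Brownian bridge of volatility \(\rho>0\). Call the resulting law \(P\). Define \(R\) by the same kernels for \(Y_{i+1}\) given the past and by the same bridges, but draw \(Z\) from \(\mathcal N(X_{t_{i+1}-\tau_i},\rho^2\tau_iI_d)\). On pasts where the kernel for \(Y_{i+1}\) is not specified by \(P\), take all \(\sigma\) equal to zero.

Under \(R\) the process is driftless and \(n\)-frozen: on each piece the covariance is drawn first, and the state then moves as a Gaussian martingale. The density \(dP/dR\) is the product of the ratios of \(g_i\) to these Gaussian densities. It is a function of the constrained variables and has finite entropy, so \(P\) is the entropy projection.

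The drift vanishes outside the last pieces. On the \(i\)-th of them,
\[
\E\int|b_t|^2\,dt=\frac{\E|D_i|^2}{\tau_i}
+2\rho^2\Bigl(\E\log g_i(Z)+\frac d2\log(2\pi\rho^2\tau_i)\Bigr).
\]
As \(\rho\downarrow0\), the energy, the path and the quadratic variation converge to those of the original process. It remains to choose \(\rho=\rho_n\) small enough.
\end{proof}

This proposition controls the Euclidean size of the drift. Under a one-sided smoothness condition, the relative entropy is root-exponentially small as well, with only the observed coordinates constrained. The condition holds, for instance, for Student densities and for every law convolved with a fixed nondegenerate Gaussian.

\begin{proposition}[Root-exponential entropy]\label{prop:entropy}
Assume that, for some \(A>0\), every conditional law of \(\Delta S_{i+1}\) given the grid past has a positive density \(f\) such that \(\log f+A|x|^2/2\) is convex. For \(n\ge2\) there is a driftless \(n\)-frozen reference whose grid law \(r\) satisfies
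\[
H(\mu\mid r)\le\bigl(N+A\,d\,V_2(\mu)\bigr)\,\Lambda_n\,e^{-\gamma_*\sqrt n/2}.
\]
\end{proposition}

\begin{proof}
Put \(\kappa:=e^{-\gamma_*\sqrt n/2}\), \(\rho^2:=2\kappa/(Ad)\) and \(\alpha:=e^{-\kappa}\). Start the reference from the initial law of \(\mu\). For a past with conditional law \(\nu\), select measurably, as in Step~2 above, a frozen sum \(M\) of length \(n-1\) with
\[
W_2(\nu,\Law(M))^2\le\Lambda_n\kappa^2\|\nu\|_2^2 .
\]
Let the last piece add \(\mathcal N(0,\rho^2I_d)\), and call the resulting increment law \(r_i\).

Let \(\nu_\rho:=\nu*\mathcal N(0,\rho^2I_d)\). Joint convexity of relative entropy gives \(H(\nu_\rho\mid r_i)\le W_2(\nu,\Law(M))^2/(2\rho^2)\). By Jensen's inequality and the assumption,
\[
\log\E f(x+\rho\xi)\ge\E\log f(x+\rho\xi)\ge\log f(x)-\kappa .
\]
Hence \(\nu_\rho=\alpha\nu+(1-\alpha)\nu'\) for a probability \(\nu'\). Using \(\nu_\rho\ge\alpha\nu\) and \(\nu_\rho\ge(1-\alpha)\nu'\) inside the logarithm, we find
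\[
H(\nu_\rho\mid r_i)\ge\alpha H(\nu\mid r_i)+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).
\]
Thus \(H(\nu\mid r_i)\le\Lambda_n\kappa\,(1+Ad\|\nu\|_2^2)\). Integrate over the past and sum over \(i\) by the chain rule.
\end{proof}

\section{Conclusion and outlook}

Frozen references can approximate every continuous square-integrable martingale while reproducing its observed values exactly. With \(n\) updates per interval, the worst-case relative drift energy is \(\exp(-(\gamma_*+o(1))\sqrt n)\). Neither the dimension, nor the rank of the covariance, nor the number of dates changes this exponent. What is needed is feedback from the noise of one piece to the covariance of the next.

These results describe what the model class can represent when the target law is given. They are asymptotic, the constant in \(\Lambda_n\) has not been optimised, and no rate is claimed for the convergence of paths. We close with three questions.

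\paragraph{Exact representation.} For which centred laws does some finite number of pieces give zero drift? Theorem~\ref{thm:lower}(ii) excludes all nondegenerate finitely supported laws.

\paragraph{The entropy exponent.} Proposition~\ref{prop:entropy} is only an upper bound. We do not know the optimal rate among references whose variance is comparable to that of the data.

\paragraph{Regular coefficients.} The Euler coefficients obtained by removing the latent variables oscillate rapidly. It would be useful to know the best rate under a bound on their Lipschitz constants.

\appendix

\section{Technical proof of the one-step lower bounds}
\label{app}

We compare an arbitrary frozen sum with the martingale of conditional means of its target. The proof has three parts: a family of test functions, a one-step inequality for them, and the iteration of that inequality.

Throughout, \(n\) exceeds an absolute threshold. This is enough for Theorem~\ref{thm:lower}(i), because \(e_n\) is nonincreasing in \(n\). Set
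\[
h:=n^{1/5},\qquad a:=e^{-h^2},\qquad\text{so that}\quad\Lambda_n=e^{Ch^2}.
\]

\subsection{Test functions}

For \(0\le k\le n+1\), \(u\in\R\) and \(x>0\), define
\[
\Psi_k(u):=\max_{-h\le\theta\le1}\Bigl\{\theta u+\sqrt k\,\gamma(\theta)-\frac{h\theta^2}2\Bigr\},
\qquad
U_k(x):=e^{-\Psi_k(\log(a/x))},
\]
and put \(U_k(0):=0\). The choice \(\theta=0\) shows that \(U_k\le1\). The expression being maximised is \(h\)-strongly concave in \(\theta\). Its maximiser is therefore unique, equals \(\Psi_k'(u)\), and is \(1/h\)-Lipschitz in \(u\). Let \(x_k:=ae^{-\gamma_*\sqrt k-h}\).

\begin{lemma}[Properties of the test functions]\label{lem:test}
Let \(0\le k\le n\) and \(x>0\). Let \(\theta\) be the maximiser at \(u=\log(a/x)\), and put
\[
\kappa:=\bigl(\theta(1-\theta)\bigr)_+,\qquad\lambda:=\sqrt k\,w(\theta)+h^2 .
\]
\begin{enumerate}
\item[(a)] On \([0,x_k]\) one has \(U_k(y)=\alpha_ky\), where \(\alpha_k/x_k\le\Lambda_n\). If \(x\ge x_k/4\), then \(e^\lambda U_k(x)/x^2\le\Lambda_n\).
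\item[(b)] \(U_{k+1}(x)\le e^{-\kappa/(4\lambda)}U_k(x)\).
\item[(c)] With \(g(t):=\min(t^2,t^4)\), for every \(t\ge-1\),
\[
U_k\bigl(x(1+t)\bigr)\ge U_k(x)\Bigl[1+\theta t-\Bigl(\frac\kappa2+\frac Ch\Bigr)t^2-Ch\,g(t)\Bigr].
\]
\item[(d)] \(U_0(x)\le\Lambda_n\bigl(x(1-x)_++e^{-h^3/2}\bigr)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The \(\theta\)-derivative of the maximised expression is \(u-\sqrt k\,s(\theta)-h\theta\). So the maximiser equals \(1\) exactly when \(x\le x_k\). There \(U_k\) is linear, with \(\alpha_k/x_k=a^{-2}e^{3h/2}\).

If \(x\ge x_k/4\), then \(u-\sqrt k\,s(\theta)\le h\theta+\log4\). This follows from the first-order condition when \(\theta<1\), and from the definition of \(x_k\) when \(\theta=1\). Since \(\log(1/x)=u+h^2\),
\begin{align*}
\log\frac{e^\lambda U_k(x)}{x^2}
&=(2-\theta)\bigl(u-\sqrt k\,s(\theta)\bigr)+\frac{h\theta^2}2+3h^2\\
&\le h\Bigl(2\theta-\frac{\theta^2}2\Bigr)+(2-\theta)\log4+3h^2\le Ch^2 .
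\end{align*}

(b) Using the same \(\theta\) in \(\Psi_{k+1}\) gives \(\Psi_{k+1}(u)-\Psi_k(u)\ge(\sqrt{k+1}-\sqrt k)\gamma(\theta)\). By \eqref{eq:HJ} and \(w\le1\le h^2\),
\[
\frac\kappa{4\lambda}\le\frac{\gamma w}{2(\sqrt k\,w+h^2)}\le\frac{\gamma}{2(\sqrt k+1)}\le(\sqrt{k+1}-\sqrt k)\,\gamma .
\]

(c) For \(|t|>\frac12\) the bracket is negative once \(C\) is large, because \(|\theta|\le h\). For \(|t|\le\frac12\), the Lipschitz bound on \(\Psi_k'\) gives
\[
\frac{U_k(x(1+t))}{U_k(x)}\ge(1+t)^\theta e^{-\log^2(1+t)/(2h)}\ge(1+t)^\theta e^{-2t^2/h}.
\]
If \(\theta\le0\), this is at least \(1+\theta\log(1+t)-2t^2/h\ge1+\theta t-2t^2/h\). If \(0<\theta\le1\), Taylor's formula bounds it below by \(1+\theta t-\kappa t^2/2-C|t|^3-3t^2/h\). Finally \(|t|^3\le t^2/h+ht^4\).

(d) For \(x\le\frac12\), the choice \(\theta=1\) gives \(U_0(x)\le xe^{h^2+h/2}\). For \(x\ge\frac12\), the choice \(\theta=-h\) gives \(U_0(x)\le2^he^{-h^3/2}\).
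\end{proof}

\subsection{The one-step inequality}

A Gaussian step that is large relative to the distance to the boundary cannot be close to any admissible increment.

\begin{lemma}[Cost of overshooting]\label{lem:cost}
Let \(t\ge-1\) be a square-integrable random variable, coupled arbitrarily with \(\xi\). Let \(\eta\ge0\) and \(\rho:=\E(t-\eta\xi)^2\). Then \(\E(\eta\xi-1)_+^2\le\rho\). Moreover, for every \(\lambda\ge1\),
\[
\eta^2\le\frac1{2\lambda}\qquad\text{or}\qquad\E t^2\le C\lambda^{3/2}e^\lambda\rho .
\]
\end{lemma}

\begin{proof}
We have \(t-\eta\xi\ge-1-\eta\xi\), so the first claim follows by symmetry. For \(z\ge1\),
\[
\E(\xi-z)_+^2\ge\frac{e^{-z^2/2}}{\sqrt{2\pi}}\int_0^{1/z}y^2e^{-3/2}\,dy\ge\frac{e^{-z^2/2}}{Cz^3}.
\]
If \(\eta^2>1/(2\lambda)\), it follows that \(\rho\ge\eta^2\,\E(\xi-\sqrt{2\lambda})_+^2\ge\eta^2e^{-\lambda}/(C\lambda^{3/2})\). Now use \(\E t^2\le2\eta^2+2\rho\).
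\end{proof}

\begin{lemma}[Subsolution inequality]\label{lem:sub}
Let \(0\le k\le n\) and \(x\ge0\). Let \(D\) be centred and square-integrable with \(x+D\ge0\). Let \(G\) be a centred Gaussian variable, possibly zero, coupled arbitrarily with \(D\). Then
\[
U_{k+1}(x)\le e^{C/h^3}\,\E\,U_k(x+D)+\Lambda_n\,\E(D-G)^2 .
\]
\end{lemma}

\begin{proof}
We may assume \(x>0\). Write \(D=xt\) and \(G=x\eta\xi\), so that \(\E(D-G)^2=x^2\rho\). We use the notation of Lemma~\ref{lem:test}. By part (b), \(U_{k+1}\le U_k\).

\emph{Case 1: \(x<x_k/4\).} For \(y>x_k\) we have \(y\le4(y-2x)^2/x_k\). Hence
\[
U_k(y)\ge\alpha_ky-4(\alpha_k/x_k)(y-2x)_+^2\qquad(y\ge0).
\]
By Lemma~\ref{lem:cost}, \(\E(t-1)_+^2\le2\E(\eta\xi-1)_+^2+2\rho\le4\rho\). Therefore \(\E U_k(x+D)\ge U_k(x)-\Lambda_nx^2\rho\).

\emph{Case 2: \(x\ge x_k/4\) and \(\eta^2>1/(2\lambda)\).} Part (c) and Lemma~\ref{lem:cost} give
\[
\E U_k(x+D)\ge U_k(x)\bigl(1-Ch\,\E t^2\bigr)\ge U_k(x)-Ch\lambda^{3/2}e^\lambda U_k(x)\rho .
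\]
By part (a) and \(\lambda\le2\sqrt n\), the last term is at most \(\Lambda_nx^2\rho\).

\emph{Case 3: \(x\ge x_k/4\) and \(\eta^2\le1/(2\lambda)\).} Here \(\eta^2\le h^{-2}\). Young's inequality and the bound \(g(y+z)\le16(g(y)+g(z))\) give
\[
\E t^2\le(1+h^{-1})\eta^2+(1+h)\rho,\qquad\E g(t)\le48\eta^4+16\rho .
\]
Inserting these in part (c), we obtain
\[
\E U_k(x+D)\ge U_k(x)\Bigl(1-\frac\kappa{4\lambda}-\frac C{h^3}\Bigr)-Ch\,U_k(x)\rho .
\]
The last term is at most \(\Lambda_nx^2\rho\) by part (a). Since \(\kappa/(4\lambda)\le h^{-2}\), the factor in parentheses is at least \(\exp(-\kappa/(4\lambda)-C/h^3)\), with a larger \(C\). Part (b) completes the proof.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: iteration.} Let \(Y\) be square-integrable with values in \(\{0\}\cup[1,\infty)\). Couple it arbitrarily with a scalar frozen sum \(\sum_{j=1}^nG_j\), where \(G_j=\sigma_j\xi_j\), and with the array of that sum. Put
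\[
R:=\E\Bigl(Y-\E Y-\sum_{j=1}^nG_j\Bigr)^2 .
\]
Let \(\F_{-1}\) be trivial. For \(0\le j\le n\), let \(\F_j\) be generated by \(\sigma_1,\xi_1,\dots,\sigma_j,\xi_j,\sigma_{j+1}\), with \(\sigma_{n+1}:=0\). Set \(G_0:=0\) and \(m_j:=\E[Y\mid\F_j]\ge0\). Given \(\F_{j-1}\), the variable \(G_j\) is centred Gaussian. By orthogonality,
\begin{equation}\label{eq:orth}
R=\sum_{j=0}^n\E(m_j-m_{j-1}-G_j)^2+\E(Y-m_n)^2 .
\end{equation}
Since \(Y^2\ge Y\), the last term is at least \(\E\,m_n(1-m_n)_+\).

Apply Lemma~\ref{lem:sub} conditionally at each step, and Lemma~\ref{lem:test}(d) at the end. As \((n+1)/h^3\le2h^2\), we obtain
\begin{equation}\label{eq:key}
\E\,U_{n-j}(m_j)\le\Lambda_n\bigl(R+e^{-h^3/2}\bigr),\qquad-1\le j\le n .
\end{equation}
Because \(h^3=n^{3/5}\), the term \(\Lambda_ne^{-h^3/2}\) is negligible against \(e^{-C\sqrt n}\).

\emph{Step 2: proof of (i).} Let \(\theta:=2/q\in[0,1]\). Take \(Y\) Bernoulli with parameter \(p\), where
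\[
\log(a/p)=\sqrt{n+1}\,s(\theta)+h\theta .
\]
Then \(e^{-C\sqrt n}\le p\le a\), and \(\theta\) is the maximiser that defines \(U_{n+1}(p)\). Hence
\[
U_{n+1}(p)\ge p^\theta e^{-\gamma(\theta)\sqrt{n+1}}\ge e^{-C\sqrt n}.
\]
Inequality \eqref{eq:key} with \(j=-1\) gives \(R\ge\Lambda_n^{-1}p^\theta e^{-\gamma(\theta)\sqrt n}\). Since \(\|Y-p\|_q^2\le4p^\theta\), this proves (i).

\emph{Step 3: proof of (ii).} Project \(\nu\) onto a direction in which it is not constant. Projection maps frozen sums to frozen sums and does not increase the error. Shift and rescale so that the two smallest atoms are \(0\) and \(1\). This multiplies the error by a constant depending on \(\nu\), and produces a variable \(Y\) as in Step~1, with \(p_0:=\PP(Y=0)>0\). For large \(n\) we have \(m_{-1}=\E Y>a\). We may assume \(R\le e^{-\sqrt{n/8}}\), as otherwise there is nothing to prove.

By \eqref{eq:orth} and Chebyshev's inequality,
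\[
\PP(m_n\le a)\ge p_0-R/a^2=p_0-o(1).
\]
On this event the martingale either visits \([a/2,a]\) or jumps over it. A jump over it from \(m_{j-1}=x>a\) requires \(t:=(m_j-x)/x<-\frac12\).

Condition on \(\F_{j-1}\), write \(G_j=x\eta\xi\), and apply Lemma~\ref{lem:cost} with \(\lambda=h^2\). In its first alternative,
\[
\PP(t<-\tfrac12)\le\PP(\eta\xi<-\tfrac14)+16\rho\le e^{-h^2/16}+16\rho .
\]
In its second alternative, \(\PP(t<-\frac12)\le4\E t^2\le\Lambda_n\rho\). In both cases \(\rho\le a^{-2}\,\E[(m_j-m_{j-1}-G_j)^2\mid\F_{j-1}]\). Summing over \(j\), the probability of jumping over \([a/2,a]\) is at most
\[
(n+1)e^{-h^2/16}+\Lambda_nR=o(1).
\]
So for large \(n\) there is a \(j\) with \(\PP(m_j\in[a/2,a])\ge p_0/(2(n+1))\).

For \(0\le u\le\log2\) we have \(\Psi_k(u)\le u+\sqrt{k/8}\). Thus \(U_{n-j}\ge\frac12e^{-\sqrt{n/8}}\) on \([a/2,a]\), and \eqref{eq:key} yields
\[
\frac{p_0}{4(n+1)}\,e^{-\sqrt{n/8}}\le\Lambda_n\bigl(R+e^{-h^3/2}\bigr).
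\]
For large \(n\), the constants depending on \(\nu\) are absorbed in \(\Lambda_n\). This proves (ii).
\end{proof}

\end{document}
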